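# The Price of Convexity in Kernel Outcome Weighted Learning for Linear Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning (OWL) estimates an individualized treatment rule by penalized weighted classification. Its general theory gives faster rates for convex surrogate losses than for bounded nonconvex ones, under regularity conditions on the outcome model. We compare the two families when the optimal rule is linear and the outcome model is otherwise unrestricted. With $n$ patients, $m$ covariates and an unpenalized intercept, every calibrated convex loss and every normalized kernel has worst-case excess risk of order at least $\lambda^{1/m}$ whenever the penalty satisfies $\lambda\gtrsim 1/n$. No tuning in this range improves on $n^{-1/m}$. The bound survives arbitrarily low noise, data-driven tuning and residual weighting, and the hinge loss attains it up to a logarithmic factor. For the quadratic loss we remove the restriction on $\lambda$ and show that the best rate over all kernels, without a noise condition, is exactly $n^{-1/(m+2)}$. Robust nonconvex losses achieve $n^{-1/4}$ in every dimension with a Matérn or Gaussian kernel, and $\log n/n$ with the linear kernel under bounded noise.

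## 1 Introduction

An individualized treatment rule assigns a treatment to each patient on the basis of baseline covariates. Linear rules are especially attractive because they compare a single score with a threshold. The best rule can be linear even when the outcomes depend on the covariates in a complicated way, since only the sign of the treatment contrast matters.

We consider a balanced two-arm trial with covariates $X$, treatment $A\in\{-1,1\}$ and reward $R\in[0,1]$. A function $F$ defines the rule $\operatorname{sign}F$, whose risk is
$$\mathcal R(F)=\mathbb E\,[\,2R\,\mathbb I\{A\ne\operatorname{sign}F(X)\}\,].$$
Minimizing this risk maximizes the expected reward. OWL replaces the indicator by a surrogate loss $T(AF(X))$ and minimizes a penalized empirical version over a reproducing kernel Hilbert space (RKHS) (Zhao et al., 2012). Residual weighted learning first subtracts a fitted baseline from the rewards (Zhou et al., 2017).

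Wang (2026) developed a theory of OWL for general losses. It converts excess surrogate risk into excess risk through a $\Psi$-transform, extending Bartlett et al. (2006). It then gives surrogate rates of up to $n^{-1/2}$ for convex losses and $n^{-1/3}$ for bounded nonconvex losses, and concludes that convex losses generally converge faster. Those rates assume a smooth surrogate target or a geometric noise condition.

A principal motivation for OWL, however, is to avoid modeling the outcomes. This suggests a question: *if only the optimal rule is simple, can any convex loss, combined with any kernel, exploit that simplicity?*

Convex surrogates minimized over linear functions can be inconsistent under label noise (Long and Servedio, 2010; Awasthi et al., 2015; Diakonikolas et al., 2019). A universal kernel restores consistency, so these results do not answer the question. Lower bounds on approximation by linear spaces (Barron, 1993; Hsu, 2025) concern function values, whereas the sign of a linear rule is easy to represent. For noiseless planar boundaries, Paccolat et al. (2021) predict that kernel classifiers escape the curse of dimensionality.

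The closest work is Daniely et al. (2014), who bound from below the approximation ratio of convex kernel methods for agnostic learning of large-margin halfspaces in high dimension. We borrow their idea of averaging over directions to handle an arbitrary kernel. We also use moment matching, as in the statistical query lower bounds of Diakonikolas and Kane (2022). In our problem the dimension is fixed and the Bayes rule itself is linear. To our knowledge, the best rate available to convex kernel methods has not been determined in this setting.

This article makes four contributions. First, we prove the lower bound $n^{-1/m}$ for all calibrated convex losses and all kernels, throughout the range of penalties in which the convex estimation bound of Wang (2026) is informative. Second, we show that the exponent is sharp. Third, we determine the exact rate for the quadratic loss with unrestricted penalty. Finally, we obtain dimension-free rates for robust nonconvex losses, which reverses the ordering of the two families. The $\Psi$-transform cannot detect this difference: the hinge and smoothed ramp losses both have $\Psi(v)=v$.

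Section 2 defines the model and presents two lemmas behind the lower bound. Section 3 states the learning rates, and Section 4 discusses their scope. Proofs are collected in the supplementary material at the end.

## 2 Linear Rules and Convex Surrogate Risks

### 2.1 Distributions and Estimators

Throughout, $m\ge2$, $n\ge2$, and $X$ is uniform on $\mathcal X=[0,1]^m$. We write $x=(x',x_m)$ and set $\operatorname{sign}0=1$. The treatment $A$ is a fair sign independent of $X$. Put $\mu_a(x)=\mathbb E[R\mid X=x,A=a]$ and $v=\mu_1-\mu_{-1}$. The excess risk is
$$\mathcal E(F)=\mathcal R(F)-\mathcal R^*=\int_{\mathcal X}|v|\,\mathbb I\{\operatorname{sign}F\ne\operatorname{sign}v\}\,dx .$$

**Definition 2.1 (Linear optimal rule).** For $L\ge1$, the class $\mathcal P(L)$ consists of the distributions for which some nonconstant affine function $\ell$ satisfies
$$\mu_1\ge L\mu_{-1}\ \text{ on }\{\ell>0\},\qquad \mu_{-1}\ge L\mu_1\ \text{ on }\{\ell<0\}.$$

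Thus $\mathcal P(1)$ contains all distributions with a linear optimal rule. For $L>1$ the definition is a weighted form of bounded noise (Massart and Nédélec, 2006), and larger $L$ means less noise.

A *kernel* means a measurable positive semidefinite function $k$ with separable RKHS $\mathcal H$, normalized so that $k(x,x)\le1$. It may depend on $n$. Given an independent sample of size $n$, let
$$\mathcal R_{T,n}(F)=\frac1n\sum_{i=1}^n2R_i\,T(A_iF(X_i)),\qquad \mathcal J_\lambda(f,\delta)=\mathcal R_{T,n}(f+\delta)+\frac\lambda2\|f\|_{\mathcal H}^2 .$$
This is the objective in Section 4.1 of Wang (2026). A *$\lambda$-fit* is any $F=f+\delta$ for which $\mathcal J_\lambda(f,\delta)$ is within $1/n$ of its infimum.

**Definition 2.2 (Losses).** A convex loss $T:\mathbb R\to[0,\infty)$ is *calibrated* if it is differentiable at zero with $T'(0)<0$. A loss is *robust* if it is Lipschitz and nonincreasing, $\bar T=T(-\infty)\in(0,\infty)$, $\int_0^\infty T<\infty$, and $T(p)+T(-p)\ge\bar T$ for all $p$.

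The first condition is equivalent to policy-calibration (Wang, 2026, Theorem 2.6). It covers the hinge, binomial, exponential, quadratic and distance-weighted discrimination losses.

The second consists of conditions A1 and A2 in Theorem 2.9 of that article, together with Lipschitz continuity and an integrable tail. It covers the sigmoid and smoothed ramp losses. With $s(p)=\log(1+e^{-p})$, it also covers the robust binomial losses $\min\{\sigma,s\}$ for $0<\sigma\le2\log2$ and $1-\exp(-s/\sigma^2)$ for $0<\sigma^2<1$.

### 2.2 The Gradient at a Constant Rule

Consider a constant negative score $-p_0$. Where treatment $1$ is better, the surrogate risk pulls this score upward. Where treatment $-1$ is better, the pull can have either sign, because $-p_0$ may overshoot the pointwise minimizer. The pull can therefore oscillate across a thin slab although the optimal rule changes sign only once.

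We use the oscillating profile
$$\psi=\sum_{j=0}^m(-1)^j\binom mj\,\mathbb I_{[-j,\,1-j)} .$$
It equals $1$ on $[0,1)$, vanishes outside $[-m,1)$ and integrates to zero. The first lemma shows that every kernel nearly misses this profile on some slab.

**Lemma 2.1.** *For every kernel and every $0<\varepsilon\le1/(4m)$, there is $\ell(x)=x_m-e^\top x'-b$, with $e^\top x'+b\in[1/4,3/4]$ on $\mathcal X$, such that*
$$\Big\|\int_{\mathcal X}\psi(\ell(x)/\varepsilon)\,k(x,\cdot)\,dx\Big\|_{\mathcal H}^2\le C_m\,\varepsilon^{m+1}.$$

The second lemma realizes the profile for any convex loss and any noise level.

**Lemma 2.2.** *Let $T$ be convex and calibrated, and let $L>1$. There are $p_0,\theta>0$, positive slopes $s_+\in-\partial T(-p_0)$ and $s_-\in-\partial T(p_0)$, and step functions $q_1,q_{-1}:\mathbb R\to[0,1]$ vanishing outside $[-m,1)$, such that:*

1. *$s_+q_1-s_-q_{-1}=\theta\psi$.*
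2. *On $[0,1)$, $q_{-1}$ is a positive constant and $q_1=Lq_{-1}$.*
3. *$q_{-1}\ge Lq_1$ on $[-m,0)$, and $q_{-1}-q_1$ is a positive constant on $[-1,0)$.*
4. *$T(0)>T(p_0)+s_-p_0$.*

Together, the lemmas give a distribution under which a constant rule is almost stationary for the penalized risk. Convexity then forces the fit to miss much of the subgroup that benefits from treatment $1$.

## 3 Learning Rates

### 3.1 Lower Bounds for Convex Loss Functions

**Theorem 3.1.** *Let $T$ be convex and calibrated, and let $L\ge1$. There are $c,C_0>0$, depending only on $m$, $L$ and $T$, with the following property. For every kernel and every $\lambda_0\in[C_0/n,1]$, there is a distribution in $\mathcal P(L)$ with binary rewards under which, with probability at least $1/2$,*
$$\mathcal E(F)\ge c\,\lambda_0^{1/m}\qquad\text{for every $\lambda$-fit $F$ and every }\lambda\ge\lambda_0 .$$

Taking $\lambda_0=C_0/n$ gives the lower bound $n^{-1/m}$. The conclusion holds simultaneously in $\lambda$, so it covers cross-validation and even oracle tuning. The loss need not be Lipschitz or monotone.

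The estimation term in Theorem 3.2 of Wang (2026) has order $1/(\lambda n)$. Hence Theorem 3.1 covers every penalty sequence for which that term vanishes. For $\lambda<C_0/n$, multiplying the rewards by $n\lambda/C_0$ gives the weaker bound $c\,n\lambda\cdot n^{-1/m}$ for exact minimizers.

The result extends to common variants of the estimator. In residual weighted learning, the summand of $\mathcal R_{T,n}$ becomes $2|\hat r_i|T(\operatorname{sign}(\hat r_i)A_iF(X_i))$, where $\hat r_i$ is the least squares residual from regressing $R$ on $(1,X)$.

**Corollary 3.2.** *After adjusting $c$ and $C_0$, the lower bound of Theorem 3.1 holds for each of the following:*

1. *All fits using any of $N$ prespecified kernels and any $\lambda\ge N\lambda_0$.*
2. *All fits without an intercept and with $\lambda\ge\lambda_0$, provided $1\in\mathcal H$ and $\lambda\|1\|_{\mathcal H}^2\le c\lambda_0^{1/m}$.*
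3. *All residual weighted fits with $\lambda\ge\lambda_0$, under a distribution in $\mathcal P(1)$ with three-valued rewards and $\mu_1+\mu_{-1}\equiv1$.*

### 3.2 Sharpness of the Exponent

Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. Define the dyadic kernel
$$k_J(x,y)=\frac1J\sum_{j=1}^J\sum_{Q\in\mathcal D_j}\mathbb I_Q(x)\,\mathbb I_Q(y).$$

**Theorem 3.3.** *Let $L>1$ and $T(p)=(1-p)_+$. There are $C_1,C$, depending only on $m$ and $L$, such that for $C_1\log^2n/n\le\lambda\le1$ and a suitable $J=J(n,\lambda)$, any minimizer $\hat F$ of $\mathcal J_\lambda$ with kernel $k_J$ satisfies*
$$\sup_{\mathcal P(L)}\mathbb E\,\mathcal E(\hat F)\le C(\lambda\log n)^{1/m}.$$

The smallest permitted penalty gives $(\log^3n/n)^{1/m}$. Scott and Nowak (2006) obtain rates of this type with dyadic decision trees, for boundaries that only satisfy a box-counting condition. By Theorem 3.1, convex kernel OWL gains no power of $n$ when the boundary is a hyperplane.

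The proof controls the sign of $\hat F$ directly through the optimality conditions. The usual surrogate bound contains the term $1/(\lambda n)$, which is too large in this range.

### 3.3 The Quadratic Loss with Unrestricted Penalty

For the quadratic loss, neither the intercept nor the lower limit on $\lambda$ is needed.

**Theorem 3.4.** *Let $T(p)=(1-p)^2$. For every kernel and every deterministic $\lambda>0$, the minimizer $\hat F$, with or without an intercept, satisfies*
$$\sup_{\mathcal P(1)}\mathbb E\,\mathcal E(\hat F)\ge c_m\,n^{-1/(m+2)} .$$
*This remains true when the supremum is restricted to binary rewards with $\mu_1+\mu_{-1}\equiv1$. A histogram kernel without an intercept attains the rate uniformly over $\mathcal P(1)$.*

We set $\hat F=0$ if all rewards vanish. The theorem is a counterpart, for signs, of the suboptimality of linear estimators for images with edges (Korostelev and Tsybakov, 1993).

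### 3.4 Learning Rates for Nonconvex Loss Functions

Call $\mathcal H$ *affine-rich* if it contains $\omega,\omega x_1,\dots,\omega x_m$ for some function $\omega$ with $\inf_{\mathcal X}\omega>0$. Matérn kernels and the linear kernel $(1+x^\top y)/(m+1)$ qualify with $\omega=1$. A Gaussian kernel of bandwidth $\varrho$ qualifies with $\omega(x)=\exp(-\|x\|^2/2\varrho^2)$.

**Theorem 3.5.** *Let $T$ be robust, let $\lambda\le1$, and let $\hat F$ be a $\lambda$-fit.*

1. *For a fixed kernel with affine-rich RKHS,*
$$\sup_{\mathcal P(1)}\mathbb E\,\mathcal E(\hat F)\le C\Big(\lambda^{1/3}+\frac1{\lambda n}\Big).$$
2. *For the linear kernel, $L>1$ and $\lambda\ge n^{-3}$,*
$$\sup_{\mathcal P(L)}\mathbb E\,\mathcal E(\hat F)\le C\Big(\lambda^{1/3}+\frac{\log n}n\Big).$$

*The constants do not depend on $n$ or $\lambda$.*

The proof uses standard margin and Bernstein arguments. The interest lies in the comparison with Theorem 3.1, summarized in Table 1.

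| Loss | Kernel | Penalty $\lambda$ | Class | Worst-case excess risk |
|---|---|---|---|---|
| Calibrated convex | Any | $\ge C_0/n$ | $\mathcal P(L)$, $L\ge1$ | $\gtrsim n^{-1/m}$ |
| Hinge | Dyadic | $C_1\log^2n/n$ | $\mathcal P(L)$, $L>1$ | $\lesssim(\log^3n/n)^{1/m}$ |
| Quadratic | Best possible | Best possible | $\mathcal P(1)$ | $\asymp n^{-1/(m+2)}$ |
| Robust | Matérn or Gaussian | $n^{-3/4}$ | $\mathcal P(1)$ | $\lesssim n^{-1/4}$ |
| Robust | Linear | $C_0/n$ | $\mathcal P(L)$, $L>1$ | $\lesssim n^{-1/3}$ |
| Robust | Linear | $n^{-3}$ | $\mathcal P(L)$, $L>1$ | $\lesssim\log n/n$ |

*Table 1. Rates when the optimal rule is linear.*

For $m\ge5$, a robust loss with one fixed Matérn kernel is polynomially faster than every convex loss with every kernel and every penalty $\lambda\ge C_0/n$. Under bounded noise, the linear kernel gives this separation for $m\ge4$, within the same range of penalties.

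## 4 Conclusions

For convex kernel OWL in the usual range of penalties, a linear optimal rule does not prevent the curse of dimensionality. The best worst-case exponent under bounded noise is $1/m$. Robust losses have dimension-free exponents on the same distributions, which gives a reason to use them even in the absence of outliers.

These are worst-case results, and the least favorable distributions depend on $n$. They do not contradict the faster convex rates available for smooth surrogate targets. The nonconvex rates concern near-global minimizers, and we do not show that an iteratively reweighted algorithm finds one.

Two questions remain open. The first is whether the lower bound $n^{-1/m}$ holds for every convex loss when $\lambda\ll1/n$, or when the intercept is omitted and constants are not inexpensive in $\mathcal H$. Theorem 3.4 gives a stronger bound in these cases, but only for the quadratic loss on $\mathcal P(1)$. The second is whether the logarithmic factor in Theorem 3.3 is necessary.

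## Supplementary Material

We write $P_n$ and $P$ for empirical and population averages, and $\|f\|=\|f\|_{\mathcal H}$. The normalization of the kernel gives $\sup|f|\le\|f\|$. Constants $c,C>0$ may change from line to line.

### S.1 Proof of Lemma 2.1

The function $\psi$ is an $m$th difference of $\mathbb I_{[0,1)}$. Its Fourier transform therefore satisfies
$$|\hat\psi(t)|^2\le|1-e^{it}|^{2m}\le2^{m+1}|t|^{m-1}.$$
For $g\in L^2(\mathcal X)$, extended by zero, put
$$\Lambda_g(e,b)=\int\psi\Big(\frac{x_m-e^\top x'-b}\varepsilon\Big)g(x)\,dx .$$
Its Fourier transform in $b$ is $\varepsilon\hat\psi(-\varepsilon t)\hat g(-te,t)$. Apply Plancherel's theorem in $b$, substitute $\xi'=-te$, and apply Plancherel's theorem in $\mathbb R^m$. This gives
$$\iint\Lambda_g^2\,de\,db\le C\varepsilon^{m+1}\iint|t|^{m-1}|\hat g(-te,t)|^2\,de\,dt\le C\varepsilon^{m+1}\|g\|_{L^2}^2 .$$

Sum over an orthonormal basis $(g_j)$ of $\mathcal H$. The sum $\sum_j\Lambda_{g_j}(e,b)^2$ is the squared norm in the lemma, and $\sum_j\|g_j\|_{L^2}^2=\int k(x,x)\,dx\le1$. Averaging over $\|e\|_\infty\le1/(8m)$ and $b\in[3/8,5/8]$ produces the required $\ell$. ∎

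### S.2 Proof of Lemma 2.2

Let $s_0=-T'(0)$ and $s_-=s_0/(2L)$. The convex function $T(p)+s_-p$ has negative derivative at zero and tends to infinity as $p\to\infty$. Let $p_0>0$ be a minimizer. Then $s_-\in-\partial T(p_0)$, and part 4 holds.

Choose $s_+\in-\partial T(-p_0)$. Convexity gives $s_+\ge s_0>Ls_-$. Define
$$
(q_1,q_{-1})(z)=
\begin{cases}
\theta\,(L,1)/(Ls_+-s_-),&0\le z<1,\\
\theta\psi(z)\,(1,L)/(s_+-Ls_-),&z<0,\ \psi(z)>0,\\
\theta|\psi(z)|\,(0,1/s_-),&\psi(z)\le0.
\end{cases}
$$
Take $\theta$ small enough that all entries are at most one. Parts 1–3 follow by substitution. ∎

### S.3 Proof of Theorem 3.1

Since $\mathcal P(2)\subset\mathcal P(1)$, assume $L>1$. Let $\eta\le(4m)^{-m}$ be a small constant, to be fixed at the end. The constants $C$ below do not depend on $\eta$. Set $C_0=\eta^{-3}$ and $\varepsilon=(\eta\lambda_0)^{1/m}$. Then
$$\varepsilon^m/\lambda_0=\eta,\qquad n\lambda_0\ge\eta^{-3},\qquad n\varepsilon\ge n\varepsilon^m\ge\eta^{-2}.\tag{1}$$

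*Step 1: The distribution.* Take $\ell$ from Lemma 2.1, and let the rewards be binary with $\mu_a(x)=q_a(\ell(x)/\varepsilon)$. This distribution belongs to $\mathcal P(L)$.

Rewards vanish outside a slab of volume $(m+1)\varepsilon$. The layer $\Sigma=\{0\le\ell<\varepsilon\}$ has volume $\varepsilon$. On it, $\mu_{-1}$ equals a constant $q>0$ and $v=(L-1)q$. By parts 2 and 3 of Lemma 2.2, both constant rules have excess risk at least $c\varepsilon$.

Every $\lambda$-fit $F=f+\delta$ with $\lambda\ge\lambda_0$ satisfies
$$\mathcal R_{T,n}(F)+\frac{\lambda_0}2\|f\|^2\le\mathcal R_{T,n}(-p_0)+\eta\varepsilon,\tag{2}$$
because $1/n\le\eta^2\varepsilon$. This is the only property of the fit that we use. If $|\delta|>\|f\|$, its rule is constant and the conclusion holds. Assume henceforth that $|\delta|\le\|f\|$.

*Step 2: Expansion at $-p_0$.* By convexity, the following functions are nonnegative:
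$$B_1(p)=T(p)-T(-p_0)+s_+(p+p_0),\qquad B_{-1}(p)=T(-p)-T(p_0)-s_-(p+p_0).$$
With $G=2R(s_+\mathbb I\{A=1\}-s_-\mathbb I\{A=-1\})$, we have
$$2R\{T(Ap)-T(-Ap_0)\}=2RB_A(p)-G(p+p_0),\qquad \mathbb E[G\mid X]=\theta\psi(\ell(X)/\varepsilon).$$

Put $\hat G=P_n[Gk(X,\cdot)]$ and $\bar G=P_nG$. Since $PG=0$ and $PG^2\le C\varepsilon$, Lemma 2.1 gives
$$\mathbb E\|\hat G\|^2\le C(\varepsilon^{m+1}+\varepsilon/n),\qquad \mathbb E\bar G^2\le C\varepsilon/n.\tag{3}$$
Substituting the expansion into (2) yields
$$P_n[2RB_A(F)]+\frac{\lambda_0}2\|f\|^2\le(\|\hat G\|+|\bar G|)\|f\|+p_0|\bar G|+\eta\varepsilon .$$
Consequently,
$$P_n[2RB_A(F)]+\frac{\lambda_0}4\|f\|^2\le\Xi:=\frac{(\|\hat G\|+|\bar G|)^2}{\lambda_0}+p_0|\bar G|+\eta\varepsilon.\tag{4}$$
By (1) and (3), $\mathbb E\,\Xi\le C\eta\varepsilon$.

*Step 3: Passage to the population.* Let $\phi(p)$ be $B_{-1}$ evaluated at the projection of $p$ onto $[-p_0,0]$. The function $B_{-1}$ is convex with minimum zero at $-p_0$. Hence $\phi$ is Lipschitz, $0\le\phi\le B_{-1}$, and $\phi=d_0:=B_{-1}(0)$ on $[0,\infty)$. Part 4 of Lemma 2.2 gives $d_0>0$.

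Set $W=2R\,\mathbb I\{A=-1,X\in\Sigma\}$, $\rho=\sqrt{\varepsilon/\lambda_0}$, and
$$Z=\sup_{\|f\|\le\rho,\ |\delta|\le\rho}\big|(P_n-P)[W\phi(f+\delta)]\big|.$$
Because $PW^2\le4\varepsilon$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), applied to $\phi-\phi(0)$, give
$$\mathbb EZ\le C(\rho+1)\sqrt{\varepsilon/n}=C\varepsilon\{(n\lambda_0)^{-1/2}+(n\varepsilon)^{-1/2}\}\le C\eta\varepsilon .$$

*Step 4: Conclusion.* By Markov's inequality, $\Xi+Z\le C\eta\varepsilon$ with probability at least $3/4$. This event does not depend on the fit. For small $\eta$, inequality (4) then gives $\|f\|\le\rho$, and so
$$q\,d_0\operatorname{vol}\{x\in\Sigma:F(x)\ge0\}\le P[W\phi(F)]\le\Xi+Z\le C\eta\varepsilon .$$
Choose $\eta$ so that also $C\eta\le qd_0/2$. The fit assigns the wrong treatment on at least half of $\Sigma$. Thus $\mathcal E(F)\ge(L-1)q\varepsilon/2\ge c\lambda_0^{1/m}$. ∎

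### S.4 Proof of Corollary 3.2

*Part 1.* Apply Section S.3 to $\bar k=N^{-1}\sum_{j}k^{(j)}$. The inequality $\|f\|_{\bar k}^2\le N\|f\|_{k^{(j)}}^2$ shows that every fit under consideration satisfies (2) for $\bar k$.

*Part 2.* Compare the fit with the element $-p_0\cdot1$ of $\mathcal H$. The additional penalty $\lambda p_0^2\|1\|^2/2$ is at most $\eta\varepsilon/2$ when $c$ is small. Hence (2) holds with $\delta=0$.

*Part 3.* Given $X$, draw $Y\in\{-1,0,1\}$ independently of $A$, with $\Pr(Y=a\mid X)=q_a(\ell(X)/\varepsilon)/2$ for $a=\pm1$. Put $R=(1+AY)/2$. Then $\mu_1+\mu_{-1}=1$, and the contrast is half that of Section S.3.

For the exact residual $r=R-1/2$, the signed weight $2rA$ equals $Y$. Jointly with $X$, it is distributed as half the signed weight $2RA$ of Section S.3.

Let $\Delta$ be the largest deviation of the fitted baseline from $1/2$ on $\mathcal X$. With probability at least $1-C/n$, the empirical Gram matrix of $(1,X)$ has eigenvalues bounded away from zero. On that event $\Delta\le CU$, where $U=\|P_n[r(1,X)]\|_2$. Since $\mathbb E[r\mid X]=0$ and $r$ vanishes outside the slab, $\mathbb EU^2\le C\varepsilon/n$. In particular, $\Delta\le1/4$ except with probability $C/n$.

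In Step 2, $G$ is a Lipschitz function of the signed weight. Estimating the residuals therefore increases $\|\hat G\|$ and $|\bar G|$ by at most $CU$, and these enlarged bounds still satisfy (3). When $\Delta\le1/4$, each patient with $Y=-1$ retains label $-1$ and has weight at least $1/2$. Steps 3 and 4 thus apply with $W=\frac12\mathbb I\{Y=-1,X\in\Sigma\}$. As $n\ge\eta^{-3}$, the conclusion has probability at least $3/4-C\eta^3\ge1/2$. ∎

### S.5 Proof of Theorem 3.3

The result is trivial if $\lambda\log n\ge1$. Otherwise choose $J\ge1$ so that $h=2^{-J}$ satisfies $h\le(\lambda\log n)^{1/m}<2h$. Then $J\le C\log n$. Cubes in $\mathcal D_J$ are called leaves.

*Step 1: Optimality conditions.* Write $F=\delta+\sum_Q\beta_Q\mathbb I_Q$, summing over levels $1,\dots,J$. The RKHS problem is equivalent to using the penalty $(\lambda J/2)\sum_Q\beta_Q^2$. Put $F_Q=\delta+\sum_{Q'\supseteq Q}\beta_{Q'}$, with value $\delta$ at the root. Thus $\beta_Q$ is $F_Q$ minus the value at its parent.

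Truncating all node values to $[-1,1]$ increases neither the hinge loss nor any $|\beta_Q|$. The minimizing $\beta$ is unique by strict convexity, so $|\beta_Q|\le2$. At a minimizer,
$$\lambda J\beta_Q=I_Q:=\frac1n\sum_{X_i\in Q}G_i,\qquad G_i\in-2R_iA_i\,\partial T(A_iF(X_i)).\tag{5}$$
The quantity $I_Q$ is additive over children. Moreover, $G_i\ge2R_iA_i$ whenever $F(X_i)<1$.

*Step 2: Concentration.* Call a cube positive if it lies in $\{\ell\ge0\}$, and let $\nu(Q)=\int_Q|v|$. On a positive cube, $2RA\,\mathbb I_Q(X)$ has mean $\nu(Q)$ and second moment at most $2\nu(Q)(L+1)/(L-1)$. There are at most $Cn$ cubes. Bernstein's inequality shows that, with probability at least $1-1/n$,
$$P_n[2RA\,\mathbb I_Q]\ge\nu(Q)/2-\tau,\qquad\tau=C\log n/n,\tag{6}$$
for every positive cube, together with the symmetric statement for negative cubes. Work on this event, and choose $C_1$ so that $\lambda/2\ge2^mJ\tau$.

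*Step 3: Induction on the tree.* Let $t(Q)$ be $J$ minus the level of $Q$. Call $Q$ *low* if $F_Q<1-t(Q)/(2J)$. Let $M(Q)$ be the $\nu$-mass of the leaves in $Q$ on which $F\le0$. We prove the following statements for positive cubes, by induction on $t(Q)$.

- (a) If $Q$ and all its descendants are low, then $I_Q\ge M(Q)/2-\tau$.
- (b) If $Q$ is low but some descendant is not, then $I_Q\ge M(Q)/2+\lambda/2-2^mt(Q)\tau$.
- (c) If $Q$ is not low, then $M(Q)=0$.

In (a), $F<1$ throughout $Q$, so (5) and (6) apply. Note that (a) and (b) together give $I_Q\ge M(Q)/2-\tau$ for every low cube.

For (c), suppose that a leaf in $Q$ has value at most zero. It is low. At each low proper descendant of $Q$, the induction hypothesis gives $I\ge-\tau$. By (5), moving from that node to its parent raises the value by at most $\tau/(\lambda J)$. All successive ancestors up to $Q$ therefore have value at most $\tau/\lambda<1/2$, and so are low. This proves (c).

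For (b), a child $Q'$ that is not low has $F_{Q'}-F_Q>1/(2J)$. Hence $I_{Q'}>\lambda/2$, while $M(Q')=0$ by (c). At least one child is either of this kind or covered by (b). It contributes at least
$$M(Q')/2+\lambda/2-2^m(t(Q)-1)\tau .$$
Each other child contributes at least half its own $M$, minus $\tau$. Summation proves (b).

*Step 4: Counting cubes.* Statements (a)–(c) and $|I_Q|\le2\lambda J$ give $M(Q)\le5\lambda J$ for every positive cube. The same bound holds for errors in negative cubes.

The hyperplane crosses at most $C2^{j(m-1)}$ cubes at level $j$. The crossed leaves therefore have total volume at most $Ch$. The remaining leaves are covered by at most $Ch^{1-m}$ maximal positive or negative cubes, since each such cube has a parent that is crossed or is the root. Hence
$$\mathbb E\,\mathcal E(\hat F)\le C(h+\lambda Jh^{1-m})+1/n\le C(\lambda\log n)^{1/m}.\qquad∎$$

### S.6 Proof of Theorem 3.4

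*Step 1: Linearity.* For a function $u$ with $|u|\le1/2$, take binary rewards with $\mu_a=(1+au)/2$. Each patient has $R=1$ with probability $1/2$, and these responders have uniform covariates. Call their indices and covariates the *design*. Its distribution does not depend on $u$.

Given the design, the responders' treatments are independent with means $u(X_i)$. The normal equations give $\hat F(x)=\sum_ig_iA_i$, where $g$ depends only on $x$ and the design. Put $\Gamma(Q)=\sum_{X_i\in Q}g_i$.

The centered sum $\xi=\sum_i g_i(A_i-u(X_i))$ has variance at least $\frac34\|g\|_2^2$ and fourth moment at most $C\|g\|_2^4$. Hölder's inequality gives $\mathbb E\xi_+=\mathbb E\xi_-\ge c\|g\|_2$. By the Paley–Zygmund inequality, there is an absolute $c_1\in(0,1/2]$ such that, for $g\ne0$ and either sign,
$$\Pr(\pm\xi>c_1\|g\|_2\mid\text{design})\ge c_1.\tag{7}$$

*Step 2: A dichotomy.* Let $h=2^{-J}$, where $J$ is the smallest integer with $nh^{m+2}\le1$. Fix $x$ in $\mathcal X_0=[0,1]^{m-1}\times[15/32,17/32]$, and put $K=96m$.

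Let $N_j$ be the union of the cubes in $\mathcal D_j$ whose integer coordinates differ from those of the cube containing $x$ by at most $K$. Then $N_0=\mathcal X$, the sets $N_j$ decrease, and $N_{j-1}\setminus N_j$ comprises at most $(4K+2)^m$ cubes of $\mathcal D_j$.

For a small constant $\eta$, let $E_0$ be the event $\eta h|\Gamma(\mathcal X)|\le c_1\|g\|_2$. With probability at least $1/2$, the set $N_J$ contains at most $Ch^{-2}$ responders. If this occurs and $E_0$ fails, the Cauchy–Schwarz inequality gives
$$|\Gamma(N_J)|\le Ch^{-1}\|g\|_2\le C\eta|\Gamma(\mathcal X)|\le|\Gamma(\mathcal X)|/2 .$$
Since $\sum_{j\le J}2^{-(J-j)/2}\le4$, there are then $j\in\{1,\dots,J\}$ and $Q\in\mathcal D_j$ outside $N_j$ with
$$|\Gamma(Q)|\ge c_2\,2^{-(J-j)/2}|\Gamma(\mathcal X)|>0,\qquad c_2=\frac1{8(4K+2)^m}.\tag{8}$$

Let $E_j$ be the event that such a cube exists at level $j$, and let $\pi_j$ be the average of $\Pr(E_j)$ over $x\in\mathcal X_0$. We have $\sum_{j=0}^J\pi_j\ge1/2$. Therefore either $\pi_0\ge1/4$, or $\pi_j\ge2^{-(J-j)/2}/16$ for some $j\ge1$.

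*Step 3: The first case.* Take $u\equiv\sigma\eta h$, with $\sigma$ a fair sign. On $E_0$, the conditional mean of $\sigma\hat F(x)$ is at most $c_1\|g\|_2$. By (7), the rule errs at $x$ with probability at least $c_1$. If $g=0$, it errs with probability $1/2$. The average excess risk is thus at least $ch$.

*Step 4: The second case.* Put $H=2^{-j}$ and $t=c_22^{-(J-j)/2}/16$. Draw the following independently:

- $e$ uniformly from $\{\|e\|_\infty\le1/(16m)\}$, and $b$ uniformly from $[3/8,5/8]$;
- a fair sign $\sigma$;
- fair bits $\zeta_Q\in\{0,1\}$ for $Q\in\mathcal D_j$.

With $\ell(y)=y_m-e^\top y'-b$, define, for $y\in Q$,
$$u(y)=\sigma t+\frac{1+\zeta_Q}8\operatorname{sign}(\ell(y))\,\mathbb I\{|\ell(y)|>H/32\}.$$
Then $|u|\le1/2$, and $\operatorname{sign}(\ell+\sigma H/32)$ is an optimal rule.

Fix $x\in\mathcal X_0$ and a design in $E_j$, and choose $Q$ as in (8). The event $|\ell(x)|\le H/32$ has probability $H/4$ for every $e$. Condition on it. Then $e$ remains uniform and $u(x)=\sigma t$.

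Let $\kappa$ be the difference between the integer coordinates of $Q$ and of the cube containing $x$, so that $\|\kappa\|_\infty>K$. The cube $Q$ misses the slab $\{|\ell|\le H/32\}$ whenever $|\kappa_m-e^\top\kappa'|\ge3$. This is certain if $|\kappa_m|=\|\kappa\|_\infty$. Otherwise $\kappa_m-e^\top\kappa'$ has density at most $8m/K$, and the probability is at least $1-48m/K=1/2$.

The conditional mean of $\hat F(x)$ is $\sigma t\Gamma(\mathcal X)+V$, where $V$ does not depend on $\sigma$. When $Q$ misses the slab, the coefficient of $\zeta_Q$ in $V$ is $\pm\Gamma(Q)/8$. With probability at least $1/2$ over $\zeta_Q$,
$$|V|\ge|\Gamma(Q)|/16\ge t|\Gamma(\mathcal X)|.$$
For one value of $\sigma$, the mean of $\sigma\hat F(x)$ is then nonpositive, and (7) gives an error with probability at least $c_1$. The average excess risk is at least $c\,tH\pi_j\ge ch$.

In either case, some distribution has expected excess risk at least $ch\ge c_mn^{-1/(m+2)}$.

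*Step 5: Attainment.* Use $k(x,y)=\sum_{Q\in\mathcal D_J}\mathbb I_Q(x)\mathbb I_Q(y)$ without an intercept. The fit on $Q$ has the sign of $P_n[2RA\,\mathbb I_Q]$. A cube not crossed by the optimal hyperplane contributes expected excess risk at most
$$\mathbb E\big|(P_n-P)[2RA\,\mathbb I_Q]\big|\le2\sqrt{h^m/n}.$$
Crossed cubes contribute at most $Ch$ in total. The sum is at most $C\{h+(nh^m)^{-1/2}\}\le Cn^{-1/(m+2)}$. ∎

### S.7 Proof of Theorem 3.5

Normalize $\ell$ to have unit gradient. By moving a hyperplane that misses $\mathcal X$, we may assume $|\ell|\le C$ on $\mathcal X$. Put $d^*=\operatorname{sign}\ell$ and
$$\xi_F=2R\,[\,T(AF(X))-\bar T\,\mathbb I\{A\ne d^*(X)\}\,].$$
The inequalities $0\le\bar T-T(-p)\le T(p)$ imply
$$|\xi_F|\le2R\,T(d^*F),\qquad P\xi_F\ge\int|v|\,T(d^*F)\,dx\ge T(0)\,\mathcal E(F),\tag{9}$$
where $T(0)\ge\bar T/2>0$.

Take $F_0=\omega\ell/w$ with $w=\lambda^{1/3}$. The variable $\ell(X)$ has bounded density and $T$ has an integrable right tail, so $P|\xi_{F_0}|\le Cw$. Also $\lambda\|F_0\|^2\le Cw$. Hence a fit $\hat F=\hat f+\hat\delta$ satisfies
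$$P_n\xi_{\hat F}+\frac\lambda2\|\hat f\|^2\le P_n|\xi_{F_0}|+Cw+\frac1n.\tag{10}$$
Comparison with zero gives $\|\hat f\|\le C\lambda^{-1/2}$. For any $M\ge1$, truncating the intercept to $|\delta|\le\|f\|+M$ changes $\xi_F$ uniformly by at most $2T(M)\le C/M$.

*Part 1.* The claim is trivial unless $\lambda\ge1/n$. Take $M=n^{1/4}$. Symmetrization and contraction bound the expected supremum of $(P-P_n)\xi_F$ over $\|f\|\le r$, $|\delta|\le r+M$ by $C(r+M)/\sqrt n$. Apply the bounded differences inequality to the $O(\log n)$ dyadic radii $1\le r\le C\lambda^{-1/2}$. With probability at least $1-1/n$,
$$(P-P_n)\xi_{\hat F}\le\frac{C\|\hat f\|}{\sqrt n}+Cn^{-1/4}\le\frac\lambda2\|\hat f\|^2+\frac C{\lambda n}+Cn^{-1/4}.$$
Combine this with (9) and (10), and take expectations. The last term is absorbed because $n^{-1/4}\le\lambda^{1/3}+1/(\lambda n)$.

*Part 2.* For $L>1$ we have $\mu_1+\mu_{-1}\le C|v|$, so (9) gives $P\xi_F^2\le CP\xi_F$. Take $M=n$. After truncating the intercept, the relevant affine functions have coefficients bounded by $Cn^{3/2}$. The functions $\xi_F$ therefore admit a uniform $C/n$-net of size at most $n^C$.

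Bernstein's inequality and a union bound give
$$P\xi_{\hat F}\le2P_n\xi_{\hat F}+C\log n/n$$
with probability at least $1-1/n$. Equations (9) and (10) complete the proof. ∎
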